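# Distinguishing Random Tensor Networks Behind the Minimal Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a boundary region can distinguish two Gaussian random tensor networks that differ only in tensors lying beyond every minimal cut. The two-replica estimate points to the cheapest cut that captures an altered tensor. We show that the answer is instead set by the cheapest *connected* deformation of the minimal cut that does so. Let $\Delta$ be its excess area. On every fixed connected graph, at large bond dimension $N$, the relative entropy, Chernoff distance and squared trace distance are of order $N^{-\Delta}$. So is the optimal error in recovering a bulk qudit of fixed dimension from the complementary region. When the minimal cut is unique, we find the leading coefficients of the distinguishability measures. We then consider one altered tensor in a bounded-degree network whose minimal cut obeys a linear stability condition. There the exponent is correct to any prescribed relative accuracy at a large fixed $N$, however large the network. This covers hyperbolic pentagon networks cut along a geodesic of the tiling, where the number of copies needed to detect the change is exponential in its depth.

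## 1 Introduction and summary of results

A boundary region in a holographic theory is supposed to be blind to whatever lies outside its entanglement wedge [1]. This blindness is approximate. Kudler-Flam, Narovlansky and Ryu [2] showed that two random states have relative entropy close to $d_A/d_B$ on a small subsystem. For black hole microstates this becomes $e^{(A_1-A_2)/4G_N}$, where $A_2-A_1$ is the extra area needed to bring the black hole into the wedge. With enough copies, an observer can therefore see behind the minimal surface.

It is natural to ask how far behind. This question needs a bulk with a notion of distance, which tensor networks provide. Ref. [2] found that independent holographic networks are almost perfectly distinguishable, and observed that a sensible comparison requires correlated tensors. We study the simplest correlated pair, in which some tensors outside the wedge are resampled and all others are shared.

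The obvious guess is that the signal is governed by the smallest extra area needed to capture a resampled tensor. A cut can always do this by drawing a small bubble around the tensor, so the guess makes a tensor at any depth visible at bounded cost. We find that such bubbles cancel exactly between normalized states. The cut must reach the tensor through a connected tube, and the signal is set by the excess area $\Delta$ of the cheapest tube.

In Section 2, we define the ensemble and the exponent $\Delta$.

In Section 3, we fix the graph and take $N$ large. We prove matching upper and lower bounds, allowing degenerate minimal cuts. For a unique minimal cut, both Rényi relative entropies are asymptotic to $\alpha\kappa N^{-\Delta}$, where $\kappa$ counts the cheapest tubes. We also determine the trace distance and the optimal many-copy error.

In Section 4, we turn to holography. We first obtain the exact order of the error of entanglement wedge reconstruction for one bulk qudit. We then fix $N$ and let the network be arbitrarily large, assuming bounded degree, a stable minimal cut and one resampled tensor.

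Reconstruction in random networks was established in Ref. [3] and studied with the Petz map in Ref. [4]. Ref. [3] also used domain walls joining two boundary regions to estimate two-point functions. Nonperturbative corrections to the relative entropy were computed in a black hole model in Ref. [5], which also treats networks by a flow algorithm.

The closest rigorous results concern projected entangled pair states. For strongly injective ones, Ref. [6] bounds the effect of a local perturbation on distant observables. For random ones, Ref. [7] proves exponential locality of norm ratios, using the cancellation of disconnected fluctuations. These are upper bounds on local influence. We allow arbitrary measurements on the whole region and identify the exponent from both sides.

The expansion in centered tensors appears in Refs. [7, 8], and the norm estimate (3.5) is a version of the level-set estimate of Ref. [8]. The moment calculation and one probabilistic construction are given in the appendices.

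## 2 Correlated networks and connected cuts

### 2.1 Distinguishability measures

We write $T=\frac12\|\rho-\sigma\|_1$ for the trace distance, $F=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity and $D$ for the relative entropy. The Petz and sandwiched Rényi relative entropies are

$$D_\alpha=\frac{\log\mathrm{Tr}\,\rho^\alpha\sigma^{1-\alpha}}{\alpha-1},\qquad \tilde D_\alpha=\frac{\log\mathrm{Tr}\,(\sigma^\beta\rho\sigma^\beta)^\alpha}{\alpha-1},\qquad \beta=\frac{1-\alpha}{2\alpha}.$$

Both equal $D$ at $\alpha=1$. The Chernoff distance is $\xi=\sup_{0<\alpha<1}(1-\alpha)D_\alpha$. We also use $\chi^2=\mathrm{Tr}\,(\rho-\sigma)\sigma^{-1}(\rho-\sigma)$, with the inverse taken on the support of $\sigma$. It is infinite unless that support contains the support of $\rho$.

Let $n_*$ be the least $n$ with $T(\rho^{\otimes n},\sigma^{\otimes n})\ge\frac12$. The standard orderings of the Rényi divergences and the Fuchs–van de Graaf inequalities, reviewed in Ref. [2], give

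$$T^2\le1-F\le-\log F\le D\le\chi^2,\qquad \tfrac12T^2\le\xi\le D,\qquad \frac1{4\chi^2}\le n_*\le\frac3{T^2}.\tag{2.1}$$

It therefore suffices to bound $\chi^2$ from above and $T$ from below.

Throughout, $\mathrm{tr}$ is the normalized trace and $\|\cdot\|$ is the operator norm. For random quantities, $x\asymp y$ means that $x/y$ and $y/x$ are bounded in probability as $N\to\infty$. We write $x\prec y$ if $\Pr(|x|>N^\delta y)\to0$ for every $\delta>0$.

We will use the Carbery–Wright inequality [9]. A nonzero real polynomial $f$ of degree at most $d$ in independent Gaussian variables satisfies

$$\Pr\big(|f|\le t\,\mathbb E|f|\big)\le C\,d\,t^{1/d},\tag{2.2}$$

where $C$ is an absolute constant.

### 2.2 The ensemble

Take a finite connected graph, with multiple edges allowed but no loops. Its dangling legs are divided into nonempty sets $A$ and $B$. The word "leg" will cover both edges and dangling legs, and every leg has dimension $N$. Each vertex $u$ carries a tensor $X_u$ with independent standard complex Gaussian entries. Contracting the edges, normalizing and tracing out $B$ gives a state $\rho$ on $A$.

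For a vertex set $S$, let $\mathrm{cut}(S)$ count the edges leaving $S$, the $B$ legs at $S$ and the $A$ legs not at $S$. Call its minimum $\gamma$. By submodularity there is a largest minimizer $a$, which we call the wedge. Let $\Gamma$ be the $\gamma$ legs counted by $\mathrm{cut}(a)$, and let $\Lambda$ be the complement of $a$.

Fix a nonempty $W\subset\Lambda$. The state $\sigma$ is obtained by replacing the tensors in $W$ by independent copies. Quantities in this second network carry a prime.

### 2.3 Tubes

For $S\subset\Lambda$, let $\partial S$ be the set of legs with exactly one end at $S$, and let $L(S)=\partial S\cap\Gamma$. The area cost of adding $S$ to the wedge is

$$c(S)=\mathrm{cut}(a\cup S)-\gamma=|\partial S|-2|L(S)|.\tag{2.3}$$

It is at least one for nonempty $S$, and it is additive over connected components. If $e(\cdot,\cdot)$ counts the edges between two sets, then

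$$c(S)+c(S')=c(S\cup S')+c(S\cap S')+2e(S\setminus S',S'\setminus S).\tag{2.4}$$

A **tube** is a connected set $S\subset\Lambda$ that meets $W$ and has $L(S)\ne\emptyset$. Tubes exist because the graph is connected. We define

$$\Delta=\min_{S\text{ a tube}}c(S).\tag{2.5}$$

Let $\mathcal T$ be the set of minimizing tubes and let $\kappa=|\mathcal T|$. For a single resampled vertex, (2.5) is a connectivity-preserving cut problem of the kind studied in Ref. [10].

Dropping every condition except $S\cap W\neq\emptyset$ gives an exponent $\Delta_0\le\Delta$. This is the exponent in the usual two-replica bound for unnormalized states.

The two already differ for two tensors. Join $u$ to $v$ by one edge. Give $u$ one $A$ leg and $b\ge3$ legs in $B$, and give $v$ one $B$ leg. For $W=\{v\}$ we have $\Delta_0=2$, while $\Delta=b$ is as large as we like.

## 3 Distinguishing networks at large bond dimension

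**Result 1.** *Fix the graph and $W\subset\Lambda$, and let $N\to\infty$.*

*(a) Each of $T^2$, $1-F$, $D$, $\xi$ and $\chi^2$ is $\asymp N^{-\Delta}$, and $n_*\asymp N^\Delta$.*

*(b) Suppose that $a$ is the only minimizer of the cut. For fixed $\alpha>0$, in probability,*

$$N^\Delta D_\alpha\to\alpha\kappa,\qquad N^\Delta\tilde D_\alpha\to\alpha\kappa,\qquad N^\Delta\xi\to\frac\kappa4,\qquad N^{\Delta/2}\,T\to\frac1{\sqrt2}\int|x|\,d\mu(x).\tag{3.1}$$

*The $p$-th moment of $\mu$ counts the pairings of $\{1,\dots,p\}$, with each pair labeled by some $S\in\mathcal T$, in which crossing pairs have disjoint sets $L(S)$. Moreover, if $n/N^\Delta\to t\in(0,\infty)$, then in probability*

$$T(\rho^{\otimes n},\sigma^{\otimes n})\to\mathrm{erf}\big(\tfrac12\sqrt{\kappa t}\big).\tag{3.2}$$

### 3.1 Expansion in fluctuating tensors

We will apply the same expansion to several pieces of the network. A **patch** is a vertex set with some of its boundary legs declared open. For a subset $S$ of a patch, $L(S)$ denotes its open legs and $c(S)=|\partial S|-2|L(S)|$. The main example is $\Lambda$, with the legs in $\Gamma$ open.

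Given an operator on the legs of each vertex, we sandwich every internal edge between normalized maximally entangled vectors. We then take the normalized trace of every boundary leg that is not open. This operation is completely positive and unital.

For disjoint subsets $Y,S$ of the patch, let $M[Y;S]$ be the result of placing

- $|X_u\rangle\langle X_u|$ at each $u\in Y$,
- $|X_u\rangle\langle X_u|-1$ at each $u\in S$,
- the identity at all other vertices.

We abbreviate $M[Y]=M[Y;\emptyset]\ge0$ and $M_S=M[\emptyset;S]$. The operator with every tensor present is $M=\sum_SM_S$. More generally, for disjoint $Y,Z,S$,

$$M[Y\cup Z;S]=\sum_{S'\subset Z}M[Y;S\cup S'].\tag{3.3}$$

The operator $M[Y;S]$ factorizes over the components $U$ of $Y\cup S$. The factor of $U$ acts only on $L(U)$, and is a scalar if $L(U)=\emptyset$.

Contracting the wedge gives a linear map $V$ from the legs $\Gamma$ to $A$. With $M$ the operator of the patch $\Lambda$, extended by the identity to all of $\Gamma$,

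$$\rho=\frac{VMV^\dagger}{\mathrm{Tr}\,QM},\qquad\sigma=\frac{VM'V^\dagger}{\mathrm{Tr}\,QM'},\qquad Q=V^\dagger V.\tag{3.4}$$

We scale $V$ so that $\mathbb EQ=1$. Then $Q$ is the transpose of the operator $M$ of the patch $a$, again with the legs in $\Gamma$ open. The cost in that patch is $\mathrm{cut}(a\setminus S)-\gamma\ge0$. The matrix $Q$ is independent of $M$ and $M'$.

In Appendix A, we show that if $c\ge0$ on all subsets of $S$, then for even $p$

$$\mathbb E\,\mathrm{tr}\,M_S^p\le(p!)^{|S|}N^{-pc(S)/2},\qquad \mathbb E\|M_S\|^p\le N^{|L(S)|}(p!)^{|S|}N^{-pc(S)/2}.\tag{3.5}$$

On a fixed graph, Markov's inequality with large $p$ gives

$$\|M_S\|\prec N^{-c(S)/2},\qquad \mathrm{tr}\,M_S\prec N^{-|\partial S|/2}.\tag{3.6}$$

The second bound is the first one applied to the patch with no open legs. In particular, $\|M-1\|$ and $\mathrm{tr}\,Q-1$ are $\prec N^{-1/2}$, and every $\mathrm{tr}\,Q^p$ is bounded in probability. If the minimal cut is unique, then also $\|Q-1\|\prec N^{-1/2}$.

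### 3.2 Cancellation of disconnected cuts

Let $\varphi,\psi$ be linear functionals and let $K$ be any subset of $\Lambda$. We claim that

$$\varphi(M)\psi(M')-\psi(M)\varphi(M')={\sum_{S,S'\subset\Lambda\setminus K}}^{\!\!\!*}\ \Big[\varphi(M[K;S])\,\psi(M'[K;S'])-(\varphi\leftrightarrow\psi)\Big],\tag{3.7}$$

where the star keeps only those pairs for which some component of $K\cup S\cup S'$ is a tube.

Without the star, this is (3.3). Consider a pair with no tube, and let $U$ be the union of the components that meet $W$. These have no open legs, so they contribute scalars. On the other components the two networks agree. Exchanging $S\setminus U$ with $S'\setminus U$ therefore exchanges the roles of $\varphi$ and $\psi$. This involution reverses the sign of the summand, which proves (3.7).

Now take $K=\emptyset$ and $\psi=\mathrm{tr}$. After relabeling the second term,

$$M\,\mathrm{tr}M'-M'\,\mathrm{tr}M={\sum_{S,S'}}^*\big(M_S\,\mathrm{tr}M'_{S'}-M'_S\,\mathrm{tr}M_{S'}\big).$$

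By (3.6), each term has norm $\prec N^{-(c(S)+|\partial S'|)/2}$. By (2.4),

$$c(S)+|\partial S'|=c(S\cup S')+c(S\cap S')+2e(S\setminus S',S'\setminus S)+2|L(S')|\ge\Delta.$$

Equality requires $S\cup S'\in\mathcal T$, with $S$ and $S'$ disjoint and nonadjacent, and $L(S')=\emptyset$. Since a tube is connected and has an open leg, this forces $S'=\emptyset$. Setting $m=M/\mathrm{tr}M$, we obtain

$$m-m'=N^{-\Delta/2}(H+R),\qquad H=N^{\Delta/2}\sum_{S\in\mathcal T}(M_S-M'_S).\tag{3.8}$$

Here and below, $R$ denotes a remainder with $\|R\|\prec N^{-1/2}$. We have $\|H\|\prec1$, and each $\mathrm{tr}\,H^p$ is bounded in probability.

The normalization in (3.4) uses the state $\varphi=\mathrm{tr}(Q\,\cdot)/\mathrm{tr}\,Q$ in place of $\mathrm{tr}$. Wick's theorem gives

$$\mathbb E\,H\otimes H=2\sum_{S\in\mathcal T}N^{-|L(S)|}\,\mathrm{Swap}_{L(S)}.\tag{3.9}$$

Hence $\mathbb E\varphi(H)^2\le2\kappa/N$. Inserting (3.8) into the identity

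$$\frac m{\varphi(m)}-\frac{m'}{\varphi(m')}=\frac{m-m'}{\varphi(m)}-\frac{\varphi(m-m')}{\varphi(m)\varphi(m')}\,m',$$

we arrive at

$$\rho-\sigma=N^{-\Delta/2}\,\frac{V(H+R)V^\dagger}{\mathrm{Tr}\,Q}.\tag{3.10}$$

### 3.3 Trace distance and relative entropy

With probability tending to one, $\sigma\ge VV^\dagger/(2\,\mathrm{Tr}\,Q)$, and both states have the range of $V$ as their support. Since $V^\dagger(VV^\dagger)^{-1}V\le1$,

$$\chi^2\le2N^{-\Delta}\,\frac{\mathrm{tr}\,Q(H+R)^2}{\mathrm{tr}\,Q}.$$

The last ratio is bounded in probability by Hölder's inequality. No control of the small eigenvalues of $Q$ is needed, which is why degenerate minimal cuts cause no difficulty.

For the lower bound, put $\hat H=Q^{1/2}HQ^{1/2}$. By (3.10), the difference $2N^{\Delta/2}T-\mathrm{tr}|\hat H|$ tends to zero in probability. Hölder's inequality gives

$$\mathrm{tr}|\hat H|\ge\frac{(\mathrm{tr}\,\hat H^2)^{3/2}}{(\mathrm{tr}\,\hat H^4)^{1/2}},\qquad \mathrm{tr}\,\hat H^4\le(\mathrm{tr}\,Q^8\;\mathrm{tr}\,H^8)^{1/2}.$$

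The quantity $\mathrm{tr}\,\hat H^2=\mathrm{tr}\,QHQH$ is a nonnegative polynomial of bounded degree in the tensor entries. By (3.9), its mean is

$$2\sum_{S\in\mathcal T}\mathbb E\,\mathrm{tr}\big[(\mathrm{tr}_{L(S)}Q)^2\big]\ge2\kappa.$$

Its reciprocal is therefore bounded in probability, by (2.2). Together with (2.1), this proves Result 1(a).

### 3.4 Rényi relative entropies and many copies

Suppose now that the minimal cut is unique. After removing the isometry $VQ^{-1/2}$, we may write $\rho=N^{-\gamma}r$ and $\sigma=N^{-\gamma}s$, where

$$\|r-1\|\to0,\qquad\|s-1\|\to0,\qquad r-s=N^{-\Delta/2}(H+R).$$

**Trace distance.** Appendix A shows that $\mathrm{tr}\,(H/\sqrt2)^p$ converges in probability to the count in Result 1(b). That count is at most $\kappa^{p/2}(p-1)!!$, so it determines a unique probability measure $\mu$. The spectral measure of $H/\sqrt2$ converges to $\mu$ with bounded second moment. This gives the trace distance in (3.1), and also

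$$\mathrm{tr}(r-s)^2=(2\kappa+o(1))N^{-\Delta}.\tag{3.11}$$

**Rényi relative entropies.** We use the device of Ref. [11]. For Hermitian matrices $x,y$ with eigenvalues $x_i,y_j$ and eigenvectors $|x_i\rangle,|y_j\rangle$,

$$\mathrm{tr}\,f(x)g(y)=\sum_{ij}w_{ij}f(x_i)g(y_j),\qquad w_{ij}=N^{-\gamma}|\langle x_i|y_j\rangle|^2.$$

Taking $(x,y)=(r,s)$ gives

$$\mathrm{Tr}\,\rho^\alpha\sigma^{1-\alpha}-1=\sum_{ij} w_{ij}\big[x_i^\alpha y_j^{1-\alpha}-\alpha x_i-(1-\alpha)y_j\big].$$

Taking $(x,y)=(s^\beta rs^\beta,s^{1/\alpha})$, we have $\mathrm{tr}\,y^{\alpha-1}(x-y)=\mathrm{tr}(r-s)=0$, so

$$\mathrm{Tr}(\sigma^\beta\rho\sigma^\beta)^\alpha-1=\sum_{ij} w_{ij}\big[x_i^\alpha-y_j^\alpha-\alpha y_j^{\alpha-1}(x_i-y_j)\big].$$

All eigenvalues tend uniformly to one. Each bracket is thus $\frac12\alpha(\alpha-1)(x_i-y_j)^2(1+o(1))$. In both cases,

$$\sum_{ij} w_{ij}(x_i-y_j)^2=\mathrm{tr}(x-y)^2=(1+o(1))\,\mathrm{tr}(r-s)^2.$$

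The Rényi limits follow from (3.11). At $\alpha=1$, the same argument applies to the bracket $x_i\log(x_i/y_j)-x_i+y_j$. The Petz estimate is uniform in $\alpha\in(0,1)$, and maximizing $\alpha(1-\alpha)\kappa$ gives the Chernoff distance.

**Many copies.** We bound the quantum problem by two classical ones. Measuring in the eigenbasis of $r-s$ gives one pair of distributions $(f,g)$.

For the other, we follow Ref. [12] and diagonalize $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_i\ell_i|i\rangle\langle i|$. Put $g_i=\langle i|\sigma|i\rangle$ and $f_i=\ell_ig_i$. The channel $i\mapsto\sigma^{1/2}|i\rangle\langle i|\sigma^{1/2}/g_i$ sends $(f,g)$ to $(\rho,\sigma)$.

For both pairs, $\max_i|f_i/g_i-1|\to0$ and $n\sum_i(f_i-g_i)^2/g_i\to2\kappa t$. By the Lindeberg theorem, the $n$-sample log-likelihood ratio is asymptotically normal with variance $2\kappa t$ and mean $\pm\kappa t$ under the two hypotheses. Both total variation distances therefore tend to the right side of (3.2). Data processing places the quantum trace distance between them, completing the proof of Result 1.

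As a check, a single tensor with $d_A\ll d_B$ has $\kappa=1$ and $N^{-\Delta}=d_A/d_B$. We recover $D_\alpha\simeq\tilde D_\alpha\simeq\alpha d_A/d_B$ and $T\simeq\frac{4\sqrt2}{3\pi}\sqrt{d_A/d_B}$, in agreement with the small-$d_A/d_B$ limits of Ref. [2].

In general, the Rényi divergences only count the cheapest tubes, whereas $\mu$ also depends on where they land. If all tubes share a leg of $\Gamma$, then $\mu$ is a semicircle of variance $\kappa$. If no two do, it is the classical convolution of $\kappa$ semicircles. The intermediate cases are sums of $\varepsilon$-free semicircular variables [13].

## 4 Holographic networks

### 4.1 The error of entanglement wedge reconstruction

Give one tensor $v\in\Lambda$ an extra bulk leg of dimension $k\ge2$. The network is then a map $E_0:\mathbb C^k\to\mathcal H_A\otimes\mathcal H_B$, and its range is a code with encoding isometry $E=E_0(E_0^\dagger E_0)^{-1/2}$. Let $1-\epsilon_*$ be the worst-case entanglement fidelity of the best recovery channel acting on $B$.

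**Result 2.** *For a fixed graph and fixed $k$, we have $\epsilon_*\asymp N^{-\Delta}$, where $\Delta$ is computed with $W=\{v\}$.*

Let $\mathcal N(y)=\mathrm{Tr}_BEyE^\dagger$. The theorem of Bény and Oreshkov [14] states that

$$1-\epsilon_*=\max_\omega\min_\Psi F\big((\mathrm{id}\otimes\mathcal N)(\Psi),\ \Psi_{\rm ref}\otimes\omega\big),\tag{4.1}$$

where $\omega$ is a state on $A$ and $\Psi$ is a pure state of a reference and the input.

Two columns of $E_0$, once normalized, are code states whose marginals are distributed as $(\rho,\sigma)$. One of these marginals is at trace distance at least $T/2$ from $\omega$. Hence $\epsilon_*\ge T^2/4$.

For the upper bound, take $\omega=\sigma$, built with a further independent tensor at $v$. Scale $E_0$ so that $\mathbb EE_0^\dagger E_0=1$. For each fixed unit vector $e$, the vector $E_0e$ is an ordinary Gaussian network. Thus $\|E_0e\|\to1$ by (3.6). By Result 1(a), the linear map

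$$y\mapsto N^{\Delta/2}\,\sigma^{-1/2}\big(\mathrm{Tr}_BE_0yE_0^\dagger-\sigma\,\mathrm{Tr}\,E_0yE_0^\dagger\big)$$

has Hilbert–Schmidt norm bounded in probability at $y=|e\rangle\langle e|$.

Finitely many such projectors span all $k\times k$ matrices. It follows that $E_0^\dagger E_0\to1$, and that

$$N^\Delta\sum_{ij}\big\|\sigma^{-1/2}\big(\mathcal N(|i\rangle\langle j|)-\delta_{ij}\sigma\big)\big\|_2^2\tag{4.2}$$

is bounded in probability.

Write $|\Psi\rangle=(b\otimes1)\sum_i|ii\rangle$. Both $b$ and $(bb^\dagger)^{-1/2}b$ are contractions. The $\chi^2$ divergence of the two states in (4.1) is therefore at most the sum in (4.2), for every $\Psi$. Since $1-F\le\chi^2$, Result 2 follows.

### 4.2 Large networks at fixed bond dimension

So far, $N$ had to be large compared with the size of the graph. To discuss arbitrary depth, we should remove this restriction. Call the minimal cut **$h$-stable** if

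$$\mathrm{cut}(S)\ge\gamma+h\,|S\triangle a|\quad\text{for every vertex set }S.\tag{4.3}$$

**Result 3.** *Given $q$, $h>0$ and $\epsilon\in(0,1)$, there are $N_0$ and $\theta>0$ with the following property. Take $N\ge N_0$ and a network of any size with at most $q$ legs per vertex and an $h$-stable minimal cut. Let $W=\{v\}\subset\Lambda$. With probability at least $1-N^{-\theta\Delta}$,*

$$\pm(\rho-\sigma)\le N^{-(1-\epsilon)\Delta/2}\,\sigma.\tag{4.4}$$

*With probability at least $1-N^{-\theta}$,*

$$T\ge N^{-(1+\epsilon)\Delta/2}.\tag{4.5}$$

The operator inequality (4.4) controls the relative change in the probability of every measurement outcome on $A$, however rare. It implies $\chi^2\le N^{-(1-\epsilon)\Delta}$. When both bounds hold, (2.1) gives

$$\tfrac14N^{(1-\epsilon)\Delta}\le n_*\le3N^{(1+\epsilon)\Delta}.\tag{4.6}$$

For an example, put a tensor on each tile of a finite connected piece of the right-angled pentagon tiling of the hyperbolic plane. Choose a geodesic of the tiling that divides the piece. Let $a$ be the tiles on one side, and let $A$ be their dangling legs.

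To check stability, pick a base tile in $a$. Orient each leg across its geodesic, away from the half-plane containing the base tile. The outer half-planes of nonadjacent sides of a pentagon are disjoint, so each tile has at most two incoming legs and at least three outgoing ones. For $S\subset\Lambda$, the outgoing legs in $\partial S$ thus outnumber the incoming ones by at least $|S|$. All of $L(S)$ is incoming, so $c(S)\ge|S|$. The same argument applies to the other side, and submodularity gives (4.3) with $h=1$.

If $v$ is at graph distance $\ell$ from $a$, every tube has at least $\ell$ vertices, and a shortest path costs at most $3\ell$. Thus

$$\ell\le\Delta\le3\ell,\qquad\text{whereas}\qquad\Delta_0\le5.$$

The obstacle to proving Result 3 is that a large network at fixed $N$ contains atypical tensors. We collect these in an exceptional set $K$ and do not expand in them, in the spirit of Ref. [15].

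Consider any patch with at most $q$ legs per vertex and $c(S)\ge h|S|$. Fix $0<\delta\le\min(h/8,1/2)$, and take $N$ large in terms of $q,h,\delta$. In Appendix B, we construct a random subset $K$, depending only on the tensors of the patch, such that

$$\Pr(Z\subset K)\le N^{-h|Z|/4q}\quad\text{for every set }Z.\tag{4.7}$$

Put $c_K(S)=c(K\cup S)-c(K)$ and $w(S)=N^{-c_K(S)/2+\delta|S|}$. The following properties hold for both $M$ and $M'$.

1. If $S\cap K=\emptyset$, then $c_K(S)\ge h|S|/2$.
2. If $K\subset Y$, $S\cap Y=\emptyset$ and no edge joins $S$ to $Y\setminus K$, then $\pm M[Y;S]\le w(S)M[Y]$.
3. If $K\subset Y$ and $u\in Y\setminus K$, then $\frac12M[Y\setminus u]\le M[Y]\le2M[Y\setminus u]$.

By (4.3), this construction applies to both patches $\Lambda$ and $a$.

### 4.3 The upper bound

Apply (3.7) with the exceptional set of $\Lambda$ and with positive functionals $\varphi,\psi$. Group the terms by the tube $U$, which is the component containing $v$, and by $S_0=S\cap U$ and $S_0'=S'\cap U$. Then $S_0\cup S_0'=U\setminus K$, and no vertex of $K\setminus U$ is adjacent to $U$.

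Let $Y_U$ consist of $K$ and all vertices neither in $U$ nor adjacent to it. By (3.3), summing over the remaining parts of $S$ and $S'$ gives

$$\varphi(M[Y_U;S_0])\,\psi(M'[Y_U;S_0'])-(\varphi\leftrightarrow\psi).$$

At most $(q+1)|U|$ vertices are missing from $Y_U$. Write $s_1=\varphi(M)\psi(M')$ and $s_2=\psi(M)\varphi(M')$. Properties 2 and 3 give

$$|s_1-s_2|\le\zeta\,(s_1+s_2),\qquad\zeta=\sum_U\sum_{S_0,S_0'}4^{(q+1)|U|}w(S_0)w(S_0').\tag{4.8}$$

Since $c_K$ is submodular and nonnegative,

$$c_K(S_0)+c_K(S_0')\ge c_K(U\setminus K)=c(U)-c(U\cap K)\ge c(U)-q|U\cap K|.$$

There are at most $2^{qj}$ connected sets of size $j$ containing $v$, as one sees by recording one bit for each edge explored from $v$. Every tube has at least $\Delta/q$ vertices. By (4.7), the probability that some tube has $|U\cap K|>\delta|U|$ is at most

$$\sum_{j\ge\Delta/q}\big(2^{q+1}N^{-h\delta/4q}\big)^j\le N^{-\theta\Delta}.$$

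Exclude this event, and choose $\delta$ with $(q/2+2)\delta\le\epsilon h/4$. Every tube satisfies $c(U)\ge(1-\epsilon)\Delta+\epsilon h|U|$ and admits at most $3^{|U|}$ pairs $(S_0,S_0')$. For large $N$,

$$\zeta\le N^{-(1-\epsilon)\Delta/2}\sum_{j\ge1}\big(3\cdot2^q\,4^{q+1}N^{-\epsilon h/4}\big)^j\le\tfrac13N^{-(1-\epsilon)\Delta/2}.$$

Because $\zeta\le\frac13$, (4.8) implies $|s_1-s_2|\le3\zeta s_2$. Take $\varphi(y)=\langle x|VyV^\dagger|x\rangle$ for an arbitrary vector $x$, and $\psi(y)=\mathrm{Tr}\,Qy$. Dividing by $\psi(M)\psi(M')$ gives (4.4).

### 4.4 The lower bound

At fixed $N$, the contribution of a long tube could conceivably be canceled by the many other terms. We rule this out with a positivity argument that holds for an arbitrary environment of the tube. Fix $S\in\mathcal T$, so that $|S|\le\Delta/h$.

**Access to the end of the tube.** Let $K_a$ be the exceptional set of the wedge, and let $L$ consist of those legs of $L(S)$ that do not end in $K_a$. By (4.7) and Markov's inequality, $|L(S)\setminus L|\le\delta|L(S)|$ except with probability $N^{-h/4q}/\delta$. Condition on wedge tensors for which this holds. Then $L\ne\emptyset$, and $J=\partial S\setminus L$ satisfies

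$$|J|-|L|\le\Delta+2\delta q|S|.\tag{4.9}$$

In the expression for $Q$, place identities at the wedge endpoints of $L$. This gives an operator $Q_0$ that acts trivially on $L$. By property 3,

$$2^{-|L|}Q_0\le Q\le2^{|L|}Q_0.$$

Define $G=\mathrm{Tr}_{\Gamma\setminus L}\,Q_0M$ and $\omega=G/\mathrm{Tr}\,G$, and similarly $G'$ and $\omega'$.

There is a contraction $\Theta$ with $\Theta V=2^{-|L|/2}Q_0^{1/2}$. Conjugating by $\Theta$ and tracing out $\Gamma\setminus L$ sends $\rho$ to $\lambda\omega$ and $\sigma$ to $\lambda'\omega'$, with $\lambda\ge4^{-|L|}$. Since $\lambda\|\omega-\omega'\|_1\le2\|\lambda\omega-\lambda'\omega'\|_1$,

$$T\ge4^{-|L|-1}\|\omega-\omega'\|_1.\tag{4.10}$$

Now condition on all tensors outside $S$. Let $\Phi$ be the vector on $L\cup J$ obtained by contracting $S$, with a factor $N^{-1/2}$ for each internal edge. After rescaling $G$ and $G'$ by a common constant,

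$$G=\mathrm{Tr}_J\big[(1\otimes\Omega)|\Phi\rangle\langle\Phi|\big]$$

for a fixed density matrix $\Omega$ on $J$, and likewise for $G'$. The numbers $z=\mathrm{tr}\,G$ and $z'=\mathrm{tr}\,G'$ have mean one.

**A test operator.** Choose two disjoint sets of $\nu=\lfloor N/2\rfloor$ basis labels. Let $\Phi_i$ be $\Phi$ with the labels on $L$ and on all internal edges restricted to the $i$-th set. Every vertex of $S$ has such a leg, so $\Phi_1$ and $\Phi_2$ use disjoint blocks of each tensor. Define

$$O=\mathrm{tr}_J|\Phi_2\rangle\langle\Phi_1|,\qquad\Pi=\mathrm{tr}\big[O\,(Gz'-G'z)\big].$$

We evaluate $\mathbb E\Pi$ by Wick's theorem. In either term, call $G$ or $G'$ factor 1, and call $z'$ or $z$ factor 2. At a vertex $u$, the bra of $O$ contracts with the ket of some factor $x_u$, and the ket of $O$ contracts with the bra of some factor $y_u$. The remaining ket and bra contract with each other.

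This defines a spin $(x_u,y_u)\in\{1,2\}^2$, which we call mixed if $x_u\ne y_u$. The spin at $v$ must be $(1,1)$ in the first term of $\Pi$ and $(2,2)$ in the second. Counting index loops gives the following weights, which are the same in both terms.

- An internal edge has weight $\nu^2/N^2$, $\nu^2/N^3$ or $0$, according to whether its two spins differ in zero, one or two entries. In the last case, a single loop would have to lie in both label sets.
- A leg of $L$ has $N$ times the weight of an edge to a fixed spin $(1,1)$.
- The legs of $J$ together have weight $N^{-|J|}\,\mathrm{Tr}\,\Omega_{\rm mix}^2$, where $\Omega_{\rm mix}$ is the marginal of $\Omega$ on the legs at mixed vertices.

All weights are nonnegative. Take a configuration of nonzero weight with spin $(2,2)$ at $v$. The connected cluster of $(2,2)$ spins containing $v$ has no leg in $L$, and all its neighbors in $S$ are mixed. Flipping this cluster to $(1,1)$ therefore preserves the weight.

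The flip is injective, because the flipped set is recovered as the $(1,1)$ cluster of $v$. It never produces the constant configuration $(1,1)$, because $L\neq\emptyset$. Every negative contribution to $\mathbb E\Pi$ is thus matched by a distinct positive one, and the constant configuration is left over. Using $\nu/N\ge\frac13$,

$$\mathbb E\Pi\ge9^{-q|S|}N^{|L|-|J|}.\tag{4.11}$$

**Typical values.** The polynomial $\mathrm{Re}\,\Pi$ has degree at most six in each of $|S|+1$ independent tensors. For a polynomial $f$ of degree at most six, (2.2) gives $\mathbb E|f|^{-1/12}\le C_1|\mathbb Ef|^{-1/12}$ with $C_1$ absolute. Applying this to one tensor at a time,

$$\mathbb E|\Pi|^{-1/12}\le C_1^{|S|+1}(\mathbb E\Pi)^{-1/12}.$$

Hence $|\Pi|\ge N^{-\delta|S|}\,\mathbb E\Pi$ except with probability $C_1^{|S|+1}N^{-\delta|S|/12}$. Also $z,z'\le N^{\delta|S|}$ except with probability $2N^{-\delta|S|}$.

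Finally, $O$ is a Fourier coefficient of $\mathrm{tr}_{L(S)\setminus L}M_S$ with respect to independent phase rotations of the two blocks of each tensor. These rotations preserve the Gaussian measure, so $\mathbb E\|O\|^p\le\mathbb E\|M_S\|^p$. By (3.5) with an even $p\ge(q+2)/\delta$, we have $\|O\|\le N^{-\Delta/2+\delta|S|}$ except with probability $N^{-|S|}$.

Combining these estimates with (4.9) and (4.11),

$$\|\omega-\omega'\|_1\ge\frac{|\Pi|}{\|O\|\,zz'}\ge9^{-q|S|}N^{-\Delta/2-(2q+4)\delta|S|}.$$

Choose $\delta$ with $(2q+4)\delta\le\epsilon h/4$. Since $|S|\le\Delta/h$ and $|L|\le q|S|$, (4.10) gives (4.5) for large $N$. The excluded probabilities sum to at most $N^{-\theta}$. All thresholds depend only on $q,h,\epsilon$, which completes the proof of Result 3.

## 5 Discussion

The entanglement wedge describes what can be learned from one copy of a boundary state. In the settings above, $n$ copies reveal a resampled tensor outside the wedge roughly when the excess area of its tube is below $\log n/\log N$. In a pentagon network, the visible depth therefore grows logarithmically with the number of copies. For a single tensor, the only available deformation of the cut is already connected, so the distinction between $\Delta$ and $\Delta_0$ does not arise in the random-state calculation of Ref. [2].

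Some questions remain open. For degenerate minimal cuts, we have the order of each measure but not its coefficient. At fixed $N$, our proof needs the stability condition (4.3), and we have not optimized $N_0$. We have also made no claim about gravity itself. It would be interesting to know whether the connected cut has a counterpart there when an island is far from the entanglement wedge.

## A Moments from the replica sum

Let $S_1,\dots,S_p$ be subsets of a patch, and put $I_u=\{i:u\in S_i\}$. Centering removes self-contractions. Wick's theorem therefore gives

$$\mathbb E\,\mathrm{tr}\,M_{S_1}\cdots M_{S_p}=\sum_{\{\tau_u\}}N^{-\mathcal E(\tau)},$$

where $\tau_u$ ranges over the permutations of $\{1,\dots,p\}$ whose set of moved points is exactly $I_u$.

Let $d$ be the transposition distance, let $|\tau|=d(\tau,1)$, and let $\eta$ be the cycle defined by the trace. Then

$$\mathcal E=\sum_{\text{internal edges }uw}d(\tau_u,\tau_w)+\sum_{\text{traced legs}}|\tau_u|+\sum_{\text{open legs}}\big(d(\tau_u,\eta)-|\eta|\big).$$

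In the last two sums, $u$ is the vertex at which the leg ends.

Define $x_u=|\tau_u|-|I_u|/2$. This is nonnegative, and it vanishes exactly for involutions. Suppose a transposition merges two cycles, $j$ of which are fixed points. It adds $j$ moved points and increases $x$ by $1-j/2$. Splitting a cycle is the reverse operation. Summing along a shortest path of transpositions gives

$$d(\tau_u,\tau_w)\ge\tfrac12|I_u\triangle I_w|+|x_u-x_w|.$$

The triangle inequality gives $d(\tau_u,\eta)-|\eta|\ge-|\tau_u|$. Adding the contributions of all legs,

$$\mathcal E\ge\frac12\sum_ic(S_i)+\int_0^\infty c(\{u:x_u>t\})\,dt.\tag{A.1}$$

With all $S_i=S$, there are at most $(p!)^{|S|}$ configurations. This proves the first bound in (3.5). The second follows from $\|M_S\|^p\le N^{|L(S)|}\,\mathrm{tr}\,M_S^p$.

Now work in $\Lambda$ on a fixed graph, with all $S_i\in\mathcal T$. We determine when $\mathcal E=p\Delta/2$. Since $c$ is positive on nonempty sets, (A.1) forces every $\tau_u$ to be an involution. On each edge we must also have $d(\tau_u,\tau_w)=\frac12|I_u\triangle I_w|$.

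The distance between two permutations is at least half the number of points where they disagree. Here they disagree on all of $I_u\triangle I_w$, so they must agree on $I_u\cap I_w$. Because $S_i$ is connected, $\pi(i)=\tau_u(i)$ is independent of $u\in S_i$. Thus $\pi$ is a pairing with $S_{\pi(i)}=S_i$. Conversely, any such pairing saturates all the edge inequalities.

An open leg at $u$ saturates its inequality exactly when $\tau_u$ lies on a geodesic from $1$ to $\eta$, that is, when $\tau_u$ is non-crossing [16]. The leading configurations are therefore the pairings that match equal tubes and in which crossing pairs have disjoint sets $L(S)$.

If some factors are primed, then $\tau_u$ must preserve primes for $u\in W$. Every tube meets $W$, so each pair is either primed or unprimed. In the expansion of $\mathrm{tr}\,H^p$, both choices have a plus sign. This gives the factor $2^{p/2}$ and the moments stated in Result 1(b).

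For $\mathbb E(\mathrm{tr}\,H^p)^2$, repeat the argument with $\eta$ a product of two $p$-cycles. A permutation on a geodesic from $1$ to this $\eta$ preserves both cycles. Every tube has an open leg, so no leading pairing links the two traces. The variance therefore tends to zero, and the moments converge in probability.

## B The exceptional set

For a subset $K$ of a patch, consider the patch that remains when $K$ is removed and the edges to $K$ are declared open. Its cost function is $c_K$. Denote its centered operators by $M_S^K$.

Start from $K=\emptyset$ and apply the following rules, with a fixed order for breaking ties, until neither applies.

- **Type I.** If a nonempty connected set $C$ outside $K$ has $c_K(C)<h|C|/2$, add it to $K$.
- **Type II.** If there is no such set, but a nonempty connected $C$ outside $K$ has $\|M_C^K\|>N^{-c_K(C)/2+\delta|C|}$ in either network, add it to $K$.

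**Sparseness.** Suppose that a nonempty set $Z$ lies in the final $K$. Let $K_Z$ be the union of the components of $K$ that meet $Z$, and put $j=|K_Z|$. We record the following data:

- the set $K_Z$;
- the type of the step that absorbed each of its vertices;
- for each edge inside $K_Z$, whether its ends were absorbed together and, if not, which came first.

Exploring from $Z$ shows that there are at most $2^{qj}$ choices of $K_Z$. There are thus at most $(2\cdot6^q)^j$ records. A record determines the absorbed pieces in $K_Z$ and the legs of each piece that were open when it was absorbed.

The costs of these pieces, each evaluated at its time of absorption, add up to $c(K_Z)\ge hj$. A type I piece costs less than $h/2$ per vertex, and any piece costs at most $q$ per vertex. The type II pieces must therefore cover at least $hj/2q$ vertices.

Fix a record that can occur. For each type II piece $C$, the cost at absorption is nonnegative on all subsets of $C$, since no type I step was available. By (3.5) with an even $p\ge(q+2)/\delta$, the required norm violation has probability at most

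$$2\big(p!\,N^{q-\delta p}\big)^{|C|}\le N^{-|C|}.$$

With the open legs specified by the record, this event depends only on the tensors in $C$. The events for different pieces are independent. For large $N$,

$$\Pr(Z\subset K)\le\sum_{j\ge|Z|}\big(2\cdot6^qN^{-h/2q}\big)^j\le N^{-h|Z|/4q},$$

which is (4.7).

**Properties 1 and 2.** When the procedure stops, neither rule applies. Additivity of the cost over components gives property 1. Factorization over components gives $\|M_S^K\|\le w(S)$ for all $S$ outside $K$.

Under the hypotheses of property 2, every neighbor of $S$ either lies in $K$ or carries the identity. Thus $M[Y;S]$ is the image of the Hermitian operator $M_S^K$ under the positive map that contracts the rest of the patch. This map sends $1$ to $M[Y]$, which proves property 2.

**Property 3.** We use Dobrushin's induction for polymer models [17], with operator inequalities in place of scalar ones. Induct on $|Y|$. Expand all vertices of $Y\setminus K$, and group the terms containing $u$ by the component $C$ of $u$ among the centered vertices. If $C^+$ is $C$ together with its neighbors outside $K$, then

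$$M[Y]-M[Y\setminus u]=\sum_{C\ni u}M[Y\setminus C^+;C].$$

Property 1 and $\delta\le h/8$ give $w(C)\le N^{-h|C|/8}$. The induction hypothesis gives $M[Y\setminus C^+]\le2^{(q+1)|C|}M[Y\setminus u]$. By property 2, for large $N$,

$$\pm\big(M[Y]-M[Y\setminus u]\big)\le\sum_{j\ge1}\big(2^{2q+1}N^{-h/8}\big)^j\,M[Y\setminus u]\le\tfrac12M[Y\setminus u].$$

This closes the induction.
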